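# One Sketched Jacobian Row per Task Suffices for Exponentially Many Permuted Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard test for continual learning algorithms is the permutation problem, in which each task is a copy of one dataset with randomly shuffled pixels. On ten such tasks, elastic weight consolidation (EWC), L2-regularization, and regularization with a sketched Jacobian (RSJ) all perform nearly as well as training on all data. We ask how many permuted tasks each of them can learn, and answer this for an infinitely wide two-layer ReLU network and binary images with $d$ pixels. EWC and L2-regularization learn on the order of $d$ tasks, however they are tuned. In contrast, RSJ with a single sketch row per task matches training on all data for up to $e^{cd}$ tasks, except when the number of tasks is on the order of $d,d^2,d^4,d^6,\ldots$. Those exceptions are real: forgetting rises and vanishes again many times as tasks are added. The sketch succeeds without approximating the Jacobian. The rows from different tasks jointly freeze the features that the tasks share, and the remaining features need no protection.

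## 1 Introduction

Suppose a network is trained on a sequence of tasks, without access to the data of earlier tasks. Regularization based methods counter forgetting with a quadratic penalty on parameter changes. Heckel [Hec22] organizes several of them by how they approximate the Jacobian outer product of past data. L2-regularization uses the identity, EWC [Kir+17] uses the diagonal, and RSJ uses a Gaussian sketch with $s$ rows per task.

On ten permuted MNIST tasks, a two-layer network does almost as well with any of the three as with training on all data [Hec22, Fig. 1]. Heckel explains the success of EWC and L2 with a two-task linear model on the hypercube. For RSJ, he proves two-task guarantees that apply when the sketch approximates the Jacobian well, and argues that the approximation errors compound over longer sequences.

This raises a question: *if we keep drawing permutations, when does each algorithm fail?* Infinite width removes the parameter count as an obstacle. Since the diagonal is the same for every large collection of permuted tasks, while a small sketch misses most of every task, one might expect the sketch to fail first. We show the opposite, for the network of [Hec22] and any linearly independent set of $n$ balanced binary images.

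Our contributions are the following:

- Our main result is that RSJ with any $s\ge1$ matches training on all data, in parameters and in test risk, for $K\le e^{cd}$ tasks. The only exceptions are $K\asymp d^\ell$ with fixed $\ell\in\{1,2,4,6,\ldots\}$.
- At each of those exceptional scales, RSJ forgets for every $s<n$. Thus its forgetting is not monotone in the number of tasks.
- EWC and L2-regularization can learn $K=o(d)$ tasks, but forget once $K\ge Cd$, for every sequence of regularization parameters.

### 1.1 Related work

The closest result is [Hec22, Thm. 2], which covers the same network and two arbitrary tasks. Its sketching error is at least of order $\sqrt{n/s}$, so it is informative only for $s>n$. Sketched penalties were proposed independently in [Li+21].

When the model interpolates, RSJ is a compressed form of orthogonal gradient descent [Far+20]. Compressed variants have been analyzed through the part of the Jacobian that they discard [Doa+21; Min+23]. Likewise, the memory in [LWB25] is governed by the number of large eigenvalues of a task, and the coreset in [HCD26] by the sum of the tasks' effective dimensions. In our setting the sketch has rank one per task, while each task contributes $n$ well-conditioned directions. That very small memories help in practice was observed in [Cha+19].

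Forgetting on randomly transformed tasks has been studied for linear models [GH22] and, with methods from statistical physics, for wide networks [SLS24]. The tuning of L2-regularization over many linear tasks is studied in [Kar+26]. Bounds for random task orders [Evr+25; SK26] assume that one parameter vector fits all possible tasks, which does not hold here.

We use two known ideas. The first is that sequential interpolation is a sequence of projections [Evr+22]. The second is that high-dimensional kernels split into a low-degree part and a nearly diagonal part [Gho+21], which causes multiple descent in ordinary kernel regression [LRZ20].

## 2 Problem statement

Let $d$ be even and let
$$\Omega=\Big\{x\in\{\pm d^{-1/2}\}^d:\ \langle \mathbf 1,x\rangle=0\Big\}$$
be the set of balanced binary images. Any binary dataset can be balanced, without changing inner products, by mapping $x$ to $(x,-x)/\sqrt2$.

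The base dataset consists of $x_1,\ldots,x_n\in\Omega$ and labels $y\in\{\pm1\}^n$. We assume that the matrix $X$ with rows $x_i$ obeys $XX^\top\succeq\beta I$ for some $\beta>0$. Task $k$ has training examples $(\Pi_kx_i,y_i)$, where $\Pi_1,\ldots,\Pi_K$ are independent uniformly random permutations. The task identity is not given to the model.

As in [Hec22], the model is a two-layer ReLU network with trainable first layer in the neural tangent kernel (NTK) regime, with zero output at initialization. We index neurons by their initial weights $w\sim\gamma=\mathcal N(0,I)$. The parameter is $\theta\in L^2(\gamma;\mathbb R^d)$, and
$$f_\theta(x)=\langle\phi(x),\theta\rangle,\qquad \phi(x)(w)=1\{\langle w,x\rangle>0\}\,x .$$
The kernel is $\langle\phi(x),\phi(x')\rangle=\kappa(\langle x,x'\rangle)$, where
$$\kappa(t)=\frac t4+\frac{t\arcsin t}{2\pi}=\sum_{m\in\mathcal D}\kappa_mt^m,\qquad \mathcal D=\{1,2,4,6,\ldots\},\qquad \kappa_m\asymp m^{-3/2}.$$

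The Jacobian $J_k$ of task $k$ has rows $\phi(\Pi_kx_i)$. We write $\mathbf J$ for the stack of all $K$ Jacobians, and $\mathbf y$ for the stack of $K$ copies of $y$. Training on all data gives $\theta^\circ$, the minimum-norm solution of $\mathbf J\theta=\mathbf y$.

Given any test distribution on $\Omega\times\{\pm1\}$, and any loss that is 1-Lipschitz in the prediction, the composite risk is
$$R(\theta)=\frac1K\sum_{k=1}^K\mathbb E_{(x,y')}\big[\mathrm{loss}(f_\theta(\Pi_kx),y')\big].$$

## 3 The regularization based algorithms

Set $\theta_0=0$. Each algorithm obtains $\theta_k$ by running gradient descent to convergence, starting at $\theta_{k-1}$, on
$$\frac12\|J_k\theta-y\|^2+\frac{\lambda_k}2\,\mathrm{pen}_k(\theta-\theta_{k-1}).$$

i) **RSJ-$s$:** $\mathrm{pen}_k(v)=\sum_{j<k}\|S_jJ_jv\|^2$ and $\lambda_k>0$. The $S_j\in\mathbb R^{s\times n}$ are independent, with iid $\mathcal N(0,1/s)$ entries.

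ii) **EWC:** On $\Omega$, the diagonal of $\sum_{j<k}J_j^\top J_j$ at neuron $w$ is proportional to $A_{k-1}(w)$, the number of past training examples that activate $w$. We take
$$\mathrm{pen}_k(v)=\int(\delta+A_{k-1}(w))\,|v(w)|^2\,d\gamma(w).$$
Here we added an arbitrary fixed damping $\delta>0$, since otherwise infinitely many neurons are unpenalized early on.

iii) **L2:** $\mathrm{pen}_k(v)=\|v\|^2$.

With $\lambda_k=0$, both EWC and L2 reduce to plain sequential training, which we also regard as RSJ-$0$.

## 4 Guarantees for RSJ on the permutation problem

Our bound depends on the position of $K$ relative to the critical numbers
$$N_\ell=\ell\, m_\ell,\qquad m_\ell=\binom d\ell-\binom d{\ell-1}.$$
For fixed $\ell$ we have $N_\ell\asymp d^\ell$. For $K\ge N_1=d-1$, let $L<L^+$ be the consecutive elements of $\mathcal D\cap[1,d/200]$ with $N_L\le K<N_{L^+}$. They exist in the range of $K$ considered below. Define
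$$\varepsilon_K=\begin{cases}\sqrt{K/d},&K<N_1,\\[2pt] L^{-1/4}\Big(\sqrt{N_L/K}+K/N_{L^+}\Big),&K\ge N_1.\end{cases}$$

**Theorem 1.** *There are numerical constants $c,C>0$ such that the following holds for $n/\beta\le cd$ and $K\le e^{cd}$. There is an event $\mathcal E$, determined by the permutations and of probability at least $1-(Kd)^{-6}$, on which $\mathbf J\mathbf J^\top$ is invertible. For every $s\ge1$, RSJ-$s$ obeys:*

*i) $\displaystyle \frac1K\,\mathbb E\big[1_{\mathcal E}\|\theta_K-\theta^\circ\|^2\big]\le C(n/\beta)^3\varepsilon_K$.*

*ii) $\displaystyle \mathbb E\big[1_{\mathcal E}|R(\theta_K)-R(\theta^\circ)|\big]\le C\sqrt{(n/\beta)^3\varepsilon_K}$.*

*iii) With probability at least $1-2/d$,*
$$\frac1{Kn}\|\mathbf J\theta_K-\mathbf y\|^2\le 48\,n\log(Knd)\,\frac{\|\theta_K-\theta^\circ\|^2}{K}.$$

*For $K<N_1$, parts i) and ii) also hold for $s=0$.*

To interpret the theorem, fix $n$ and $\beta$ and let $d\to\infty$. Then $\varepsilon_K\to0$ whenever, for each $\ell\in\mathcal D$, the ratio $K/d^\ell$ tends to zero or to infinity. This covers $K=d^{3/2}$, $K=d^3$, and every superpolynomial $K\le e^{cd}$. In those examples $n$ can also grow with $d$, while $s$ stays equal to one.

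Parts i) and ii) remain true if $S_j$ just selects the first example of each task, as we note in the proof. The algorithm then amounts to replaying one image per task.

### 4.1 Why one row suffices

Suppose that $d\ll K\ll d^2$. Two tasks interfere mainly through the linear features, which form a space of dimension $d-1$ shared by all tasks. A single sketch row says little about its own task, but many more than $d$ rows pin down this entire space. New tasks are therefore fitted with features of degree two and higher. Those are nearly orthogonal across tasks, so the $n-s$ unsketched directions of a typical old task are left undisturbed. At $K\asymp d^2$ the quadratic features begin to interfere, and the process repeats.

The proof does not track how errors propagate from task to task. Since each RSJ step is a projection,
$$\|\theta_K-\theta^\circ\|^2=\|\theta^\circ\|^2-\sum_{k=1}^K\|\theta_k-\theta_{k-1}\|^2. \tag{1}$$
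We show that the sketches force the steps to be so long that the sum almost exhausts $\|\theta^\circ\|^2$.

### 4.2 Forgetting is not monotone in the number of tasks

The exceptional scales in Theorem 1 cannot be removed.

**Theorem 2.** *Fix $n$, $\beta$, $1\le s<n$, $\ell\in\mathcal D$, and $\tau>0$. If $\ell=1$, assume that $\tau$ exceeds a constant $\tau_0(n,\beta)$. Suppose the labels are not all equal, and let $K=\lceil\tau d^\ell\rceil$. There is a $c>0$, independent of $d$, such that for all large $d$, with probability at least $c$, RSJ-$s$ obeys*
$$\frac1K\|\theta_K-\theta^\circ\|^2\ge c\qquad\text{and}\qquad\frac1{Kn}\|\mathbf J\theta_K-\mathbf y\|^2\ge c.$$

For example, the mean squared error of RSJ-1 on all past data tends to zero in probability after $d^{3/2}$ tasks. It does not after $d^2$ tasks, does again after $d^3$ tasks, and does not after $d^4$ tasks. These are statements about the average over tasks, and do not mean that a forgotten task is recovered.

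## 5 Negative results for EWC and L2-regularization

By the last sentence of Theorem 1, $K=o(d)$ tasks can be learned with no penalty at all, and hence with suitably tuned EWC or L2. The next result shows that tuning cannot improve the order of this number.

**Theorem 3.** *Fix $n,\beta,\delta$, and suppose the labels are not all equal. There are $c,C>0$, depending only on $n,\beta,\delta$, such that the following holds for $d\ge C$ and $Cd\le K\le e^{cd}$. For every deterministic sequence $\lambda_k\ge0$, each of EWC and L2 obeys, with probability at least $c$,*
$$\frac1{Kn}\|\mathbf J\theta_K-\mathbf y\|_1\ge c.$$
*For L2 this holds even if the $\lambda_k$ are chosen after seeing all tasks.*

In the same range, training on all data has zero training error on $\mathcal E$. Away from the critical scales, the error of RSJ-1 tends to zero. This follows from Theorem 1 ii), with the absolute loss and the training set as test distribution.

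The reason is again the length of the steps. EWC and L2 keep using the cheap linear features, so their parameter norm grows too slowly. With so small a norm, a parameter that fits the data has to be close to the sum of the single-task solutions. But that sum has crosstalk of order $\sqrt{K/d}$.

## 6 Conclusion

The three algorithms look alike on short permutation sequences, but differ greatly on long ones. The diagonal penalties stop at order $d$ tasks. One sketch row per task works for exponentially many, apart from recurring bursts of forgetting. A penalty therefore does not have to approximate the past loss in order to succeed over a long horizon.

Our results concern infinite width and $n<d$, and they compare to training on all data, whose own test risk changes with $K$. Finite width and datasets with $n\gg d$, such as full MNIST, remain open.

## A The kernel on balanced binary images

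In Appendices A and B, $c$ and $C$ are numerical constants. Since $n/\beta\ge1$, we may assume that $d$ is large.

### A.1 Decomposition by degree

We use the following classical facts [Dun78; KLS10, §9.5]. Under the uniform measure, $L^2(\Omega)$ is an orthogonal sum of pairwise non-isomorphic irreducible representations $V_0,\ldots,V_{d/2}$ of the permutation group. The space $V_0$ consists of the constants, and $\dim V_\ell=m_\ell$.

The reproducing kernel of $V_\ell$ is $m_\ell Q_\ell(\langle x,x'\rangle)$, where $Q_\ell$ is a Hahn polynomial with $Q_\ell(1)=1$. For $t=\langle x,x'\rangle$ with $x'$ uniform, we thus have $|Q_\ell(t)|\le1$ and $\mathbb E[Q_\ell(t) Q_r(t)]=1\{\ell=r\}/m_\ell$. On the possible values of $t$, the Hahn recurrence reads
$$tQ_\ell=(1-p_\ell)Q_{\ell+1}+p_\ell Q_{\ell-1},\qquad p_\ell=\frac{\ell(d+2-2\ell)}{d(d+1-2\ell)}\le\frac{2\ell}d .$$

Let $T_m$ be the Markov chain that starts at $0$ and moves from $\ell$ to $\ell-1$ with probability $p_\ell$, and to $\ell+1$ otherwise. The recurrence gives $t^m=\sum_\ell\mathbb P(T_m=\ell)Q_\ell(t)$. Therefore
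$$\kappa=\sum_\ell\omega_\ell Q_\ell,\qquad\omega_\ell=\sum_m\kappa_m\mathbb P(T_m=\ell),\qquad\sum_\ell\omega_\ell=\tfrac12 .$$
By parity, $\omega_1=1/4$ and $\omega_\ell=0$ for odd $\ell\ge3$. From $\mathbb E t^2=1/(d-1)$ and $t^2\le t\arcsin t\le\pi t^2/2$, we get $1/(2\pi d)\le\omega_0\le1/d$.

The span of the features splits accordingly. Let $U_\ell$ be the projection onto its component of degree $\ell$, which has rank $m_\ell$ if $\omega_\ell>0$ and is zero otherwise. Then
$$\Sigma:=\mathbb E\,\phi(x)\phi(x)^\top=\sum_\ell\mu_\ell U_\ell,\qquad\mu_\ell=\omega_\ell/m_\ell\le1/d .$$
The matrix
$$G_\ell=J_kU_\ell J_k^\top=\omega_\ell\,[Q_\ell(\langle x_i,x_j\rangle)]_{ij}$$
does not depend on $k$, and $0\preceq G_\ell\preceq n\omega_\ell I$. A set of degrees as subscript denotes the corresponding sum, and $G=\sum_\ell G_\ell$.

For fixed $a\in\mathbb R^n$, let $u_k=J_k^\top a$. Its distribution is invariant under permutations, so Schur's lemma gives
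$$\mathbb Eu_k=U_0u_k,\qquad\|U_0u_k\|^2=\omega_0(\mathbf 1^\top a)^2,\qquad\mathbb E\,u_ku_k^\top=\sum_\ell\frac{a^\top G_\ell a}{m_\ell}U_\ell. \tag{2}$$

**Lemma 1.** *Suppose that $n/\beta\le cd$. For $1\le M\le d/200$:*

*i) $m_{M}\ge8m_{M-1}$, and $m_\ell\ge(d/M)^M/d$ for $M\le\ell\le d/2$.*

*ii) $\omega_M\le CM^{-3/2}$.*

*iii) $G_{>M}\succeq c\beta M^{-1/2}I$.*

*Proof.* Part i) follows from $m_\ell=\binom d\ell\frac{d-2\ell+1}{d-\ell+1}$. The fraction is at least $1/2$ for $\ell\le d/3$, and at least $1/d$ for all $\ell\le d/2$.

For the other parts, note that $t$ is $2/d$ times a sum of $d/2$ signs drawn without replacement from a balanced population. Convex moments increase when we draw with replacement [Hoe63, Thm. 4], so $\mathbb Et^{2r}\le(2r-1)!!\,(2/d)^r\le(2r/d)^r$. For $m\ge4M$ this gives
$$\mathbb P(T_m\le M)=\sum_{\ell\le M}m_\ell\,\mathbb E[t^mQ_\ell(t)]\le\binom dM\mathbb Et^{4M}\le\Big(\frac{16eM}d\Big)^M\le\min\Big\{4^{-M},\frac{16e}d\Big\}. \tag{3}$$

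For ii), the terms $m\ge4M$ contribute at most $4^{-M}$ to $\omega_M$, and the terms $m<M$ vanish. The others contribute at most $CM^{-3/2}$ times the expected number of visits to $M$ before time $4M$. Until that time each step goes up with probability at least $3/4$. By comparison with a biased random walk, the expected number of visits is at most $2$.

For iii), the Schur product theorem gives $[\langle x_i,x_j\rangle^m]_{ij}\succeq\beta I$ for $m\ge1$. If $m\ge4M$, then by (3) the degrees $\ell\le M$ contribute at most $16en/d\le\beta/2$ to this matrix in norm. Hence $G_{>M}\succeq\frac\beta2\sum_{m\ge4M}\kappa_mI$. ∎

### A.2 Two tools

**Centered fit.** Let $\alpha I\preceq A\preceq nI$ with $0<\alpha\le1$. The *centered fit* for $A$ is
$$b=\frac{\mathbf 1^\top A^{-1}y}{\mathbf 1^\top A^{-1}\mathbf 1},\qquad a=A^{-1}(y-b\mathbf 1),\qquad q=a^\top y .$$
Then $\mathbf 1^\top a=0$ and $q=a^\top Aa\le y^\top A^{-1}y$. Using $b\mathbf 1=y-Aa$ and $\|Aa\|^2\le nq$, we obtain
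$$q\le n/\alpha,\qquad\|a\|^2\le n/\alpha^2,\qquad b^2\le4n/\alpha. \tag{4}$$
If the labels are not all equal, then $\|a\|\ge1/n$. The constant function $b$ is represented by $\theta^b=b\,\mathbb E\phi(x)/\omega_0$, and $\|\theta^b\|^2=b^2/\omega_0\le2\pi db^2$.

**Uniform deviations.** Let $\xi_1,\ldots,\xi_K$ be iid random vectors in the span of the features, with $\mathbb E\|\xi_1\|^2=1/2$, and let
$$Z=\sup_{\|v\|\le1}\Big|\frac1K\sum_k|\langle\xi_k,v\rangle|-\mathbb E|\langle\xi_1,v\rangle|\Big| .$$
Symmetrization and contraction [LT91, Lem. 6.3, Thm. 4.12] each cost a factor of two in the $L^2$ norm. With independent random signs $\epsilon_k$, we get
$$\mathbb EZ^2\le16\,\mathbb E\Big\|\frac1K\sum_k\epsilon_k\xi_k\Big\|^2=\frac8K. \tag{5}$$

## B Proof of Theorem 1: Guarantees for RSJ

### B.1 The event $\mathcal E$

If $K\ge N_1$, let $H=\{\ell:\ell>L\}$. If $K<N_1$, set $L=0$ and $L^+=1$, and let $H$ contain all degrees, including zero.

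Put $\bar L=L+2$ and $M=40\bar L$. Since $8^L\le K\le e^{cd}$, we have $d/\bar L\ge40^4$ if $c$ is small. Moreover $N_{L^+}\le(d/\bar L)^{2\bar L}$ and $d\le(d/\bar L)^{\bar L}$. Lemma 1 i) now gives
$$m_\ell\ge(d/\bar L)^{29\bar L}\ge(N_{L^+}d)^9\ge(Kd)^9\qquad\text{for }\ell>M. \tag{6}$$
By Lemma 1 iii), $G_H\succeq G_{>M}\succeq2\alpha I$, where $\alpha=c'\beta/\sqrt{\bar L}$ for a numerical constant $c'$. For small $c$ we also have $(n/\alpha)^2\le d^3$.

Let $\Gamma=\mathbf JU_H\mathbf J^\top$. Let $\mathcal E_k$ be the event that the principal submatrix of $\Gamma$ for the first $k$ tasks is $\succeq\alpha I$, and let $\mathcal E=\mathcal E_K$.

We have $\Gamma\succeq\mathbf JU_{>M}\mathbf J^\top$. The latter matrix has diagonal blocks $G_{>M}$, and each of its other entries has second moment $\sum_{\ell>M}\omega_\ell^2/m_\ell\le(Kd)^{-9}$. Markov's inequality for the squared Frobenius norm of those entries yields
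$$\mathbb P(\mathcal E^c)\le(Kn/\alpha)^2(Kd)^{-9}\le(Kd)^{-6}.$$

### B.2 RSJ as a sequence of projections

Let $\Delta_k=\theta_k-\theta_{k-1}$, and let $P_k$ be the projection onto $\bigcap_{j\le k}\ker(S_jJ_j)$. On $\mathcal E_k$, by induction, the objective at step $k$ vanishes exactly on the affine space
$$\{\theta:\ J_k\theta=y,\ \ S_jJ_j\theta=S_jy\text{ for }j<k\}.$$
Gradient descent converges to the projection of $\theta_{k-1}$ onto this space, which contains every interpolant of the first $k$ tasks. Pythagoras' theorem gives (1) on $\mathcal E$. Applied to the first $k$ tasks, it also gives $\|\theta_k\|\le2\sqrt{kn/\alpha}$ on $\mathcal E_k$.

On $\mathcal E_k$ we have $\Delta_k=P_{k-1}\Delta_k$ and $J_k\Delta_k=y-J_k\theta_{k-1}$. Expanding $\|\Delta_k-P_{k-1}u_k\|^2\ge0$ therefore shows that, for any $a$,
$$\|\Delta_k\|^2\ge2a^\top y-2\langle u_k,\theta_{k-1}\rangle-\|P_{k-1}u_k\|^2. \tag{7}$$
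Since $P_{k-1}$ is independent of $u_k$, equation (2) gives
$$\mathbb E\|P_{k-1}u_k\|^2=\sum_\ell\pi_{k-1,\ell}\;a^\top G_\ell a,\qquad\pi_{k,\ell}:=\frac{\mathbb E\operatorname{tr}(P_kU_\ell)}{m_\ell}\le1. \tag{8}$$
The next lemma says that the sketches freeze degree $\ell$ once $k\mu_\ell\gg1$.

**Lemma 2.** *For $s\ge1$ and $\mu_\ell>0$,*
$$\pi_{k,\ell}\le\frac3{3+2k\mu_\ell}\qquad\text{and}\qquad\sum_{k=1}^K\pi_{k-1,\ell}\le2\sqrt{K/\mu_\ell}.$$

*Proof.* The first row of $S_jJ_j$ is proportional to $z_j=J_j^\top g_j/\sqrt n$, with $g_j\sim\mathcal N(0,I_n)$. The $z_j$ are iid with $\mathbb Ez_jz_j^\top=\Sigma$. Given $\Pi_j$, the vector $z_j$ is Gaussian with mean squared norm $1/2$. Hence, for a unit vector $e$ in the range of $U_\ell$,
$$\mathbb E\,\langle z_j,e\rangle z_j=\mu_\ell e,\qquad\mathbb E\,\langle z_j,e\rangle^2\|z_j\|^2\le\tfrac32\mu_\ell .$$
Since $P_kz_j=0$ for $j\le k$, we have for every real $t$ that
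$$\mathbb E\|P_ke\|^2\le\mathbb E\Big\|e-t\sum_{j\le k}\langle z_j,e\rangle z_j\Big\|^2\le(1-tk\mu_\ell)^2+\tfrac32t^2k\mu_\ell .$$
The first claim follows by taking $t=1/(k\mu_\ell+3/2)$ and averaging over an orthonormal basis. As $\mu_\ell\le1/2$, it implies $\pi_{k-1,\ell}\le3/(2+2k\mu_\ell)\le(k\mu_\ell)^{-1/2}$. Summing over $k$ gives the second claim. ∎

### B.3 Proof of part i)

If $L\ge1$, let $(a,b,q)$ be the centered fit for $G_H$. If $L=0$, let $b=0$, $a=G^{-1}y$, and $q=a^\top y$. In both cases (4) holds and $q=a^\top G_Ha$.

Let $\mathbf a$ be the stack of $K$ copies of $a$. Then $\Gamma\mathbf a=\mathbf y-b\mathbf 1+\rho$, where the crosstalk vector $\rho$ has blocks
$$\rho_j=\sum_{k\ne j}J_jU_Hu_k .$$
On $\mathcal E$, the parameter $\theta^b+U_H\mathbf J^\top\Gamma^{-1}(\mathbf y-b\mathbf 1)$ interpolates all tasks, and its two summands are orthogonal. Therefore
$$\|\theta^\circ\|^2\le2\pi db^2+(\Gamma\mathbf a-\rho)^\top\Gamma^{-1}(\Gamma\mathbf a-\rho)\le2\pi db^2+Kq-\mathbf a^\top\rho+\|\rho\|^2/\alpha .$$
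Combining this with (1) and (7) shows that $\|\theta_K-\theta^\circ\|^2\le W$ on $\mathcal E$, where
$$W=2\pi db^2+\frac{\|\rho\|^2}\alpha+\sum_k\big(\|P_{k-1}u_k\|^2-q\big)-\mathbf a^\top\rho+2\sum_k1_{\mathcal E_{k-1}}\langle u_k,\theta_{k-1}\rangle .$$

For every outcome we have $\mathbf a^\top\rho\le K^2q$ and $\|u_k\|\le n/\alpha$, so $W\ge-6K^2d^3$. It follows that
$$\mathbb E\big[1_{\mathcal E}\|\theta_K-\theta^\circ\|^2\big]\le\mathbb EW+6d^{-3}.$$
Since $K\varepsilon_K\ge d^{-1/2}$, it remains to show that $\mathbb EW\le CK(n/\beta)^3\varepsilon_K$.

**Case $L\ge1$.** Here $\mathbb Eu_k=0$, so the last two terms of $W$ have mean zero. We bound the other three, using $1/\alpha\le C\sqrt L/\beta$.

For the first term, (4) and $K\ge N_L\ge L(d-1)$ give
$$2\pi db^2\le C\frac n\beta d\sqrt L\le C\frac n\beta\,KL^{-1/4}\sqrt{N_L/K}.$$

For the second term, Lemma 1 for $L^+\le\ell\le M$ and (6) for $\ell>M$ give $\sum_{\ell>L}\omega_\ell^2/m_\ell\le CL^{-2}/N_{L^+}$. Given $\Pi_j$, the summands of $\rho_j$ are independent and centered. Thus
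$$\frac{\mathbb E\|\rho\|^2}\alpha=\frac{K(K-1)n}\alpha\sum_{\ell>L}\mu_\ell\,a^\top G_\ell a\le K^2\Big(\frac n\alpha\Big)^3\sum_{\ell>L}\frac{\omega_\ell^2}{m_\ell}\le C\Big(\frac n\beta\Big)^3KL^{-1/2}\frac K{N_{L^+}}.$$

For the third term, the degrees above $L$ contribute at most $q$ to (8), and degree zero contributes nothing. By Lemma 2,
$$\sum_k\big(\mathbb E\|P_{k-1}u_k\|^2-q\big)\le2\Big(\frac n\alpha\Big)^2\sum_{\ell=1}^L\sqrt{K\omega_\ell m_\ell}\le C\Big(\frac n\beta\Big)^2KL^{-1/4}\sqrt{N_L/K}.$$
In the last step we used that $\omega_\ell m_\ell\le C\ell^{-3/2}m_\ell$, and that this upper bound grows geometrically in $\ell$.

**Case $L=0$.** Here $K<d$ and $\alpha\asymp\beta$. We have $\|P_{k-1}u_k\|^2\le\|u_k\|^2=q$. By (2), $\mathbb E\,\mathbf a^\top\rho\ge0$ and $\|\mathbb Eu_k\|^2\le(n/\alpha)^2/d$. Using $\|\Sigma\|\le1/d$, we get
$$\mathbb E\|\rho\|^2\le\frac{Kn}d\Big(K^2\|\mathbb Eu_1\|^2+Kq\Big),\qquad\mathbb E\big[1_{\mathcal E_{k-1}}\langle u_k,\theta_{k-1}\rangle\big]\le2(n/\alpha)^{3/2}\sqrt{K/d}.$$
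Hence $\mathbb EW\le CK(n/\beta)^3\sqrt{K/d}$. This case does not use Lemma 2, so it covers $s=0$. ∎

### B.4 Proof of part ii)

We follow the usual proof of the low $M^*$ estimate [Ver15]. On $\mathcal E$, the vector $v=\theta_K-\theta^\circ$ is orthogonal to $z_1,\ldots,z_K$. Let $\|f_v\|_1$ be the mean of $|f_v|$ over $\Omega$, and let $Z$ be the supremum in (5) for $\xi_k=z_k$. Then
$$Z\|v\|\ge\mathbb E_z|\langle z,v\rangle|=\sqrt{2/\pi}\;\mathbb E_J\frac{\|Jv\|}{\sqrt n}\ge\sqrt{2/\pi}\,\|f_v\|_1,$$
where $z$ and $J$ belong to a fresh task.

Fix $x\in\Omega$, and let $Z_x$ be the supremum in (5) for $\xi_k=\phi(\Pi_kx)$. Then
$$\frac1K\sum_k|f_v(\Pi_kx)|\le\|f_v\|_1+Z_x\|v\|\le\big(\sqrt{\pi/2}\,Z+Z_x\big)\|v\| .$$
By (5) and the Cauchy–Schwarz inequality, the expectation of the left side on $\mathcal E$ is at most $7\big(\mathbb E[1_{\mathcal E}\|v\|^2]/K\big)^{1/2}$. The claim follows by averaging over the test point $x$ and using the Lipschitz property and part i).

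For $s=0$ and $K<N_1$, we use $\|f_v\|_1\le\|v\|/\sqrt d\le\|v\|/\sqrt K$ instead of the first display. ∎

The vectors $z_j=\phi(\Pi_jx_1)$ also have all the properties used in Lemma 2 and in this proof. This justifies the remark on replay after Theorem 1.

### B.5 Proof of part iii)

The matrix Chernoff bound [Tro12, Thm. 1.1] states the following. Consider independent positive semidefinite $D\times D$ matrices of norm at most $r$, whose means sum to $I$. Their sum is $\succeq I/2$ with probability at least $1-De^{-1/(8r)}$.

Condition on the permutations and work in the row space of $\mathbf J$. The matrices $Y_j=z_jz_j^\top1\{\|g_j\|^2\le6n\}$ have norm at most $3n$. By rotation invariance of $g_j$ and $\mathbb E\|g_j\|^4\le3n^2$, they obey $\mathbb EY_j\succeq J_j^\top J_j/(2n)$.

Let $\zeta=24n\log(Knd)$. We split $\zeta I$ into small deterministic summands, add them to the $Y_j$, and normalize the total mean to $I$. The Chernoff bound with $r=3n/\zeta$ shows that, with probability at least $1-1/d$,
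$$\sum_jY_j+\zeta I\succeq\frac12\Big(\frac{\mathbf J^\top\mathbf J}{2n}+\zeta I\Big).$$
On $\mathcal E$ we have $Y_jv=0$ and $\mathbf Jv=\mathbf J\theta_K-\mathbf y$. Evaluating the display at $v$ gives $\|\mathbf Jv\|^2\le2n\zeta\|v\|^2$, as claimed. ∎

## C Proof of Theorem 2: Forgetting at the critical scales

Constants may now depend on the fixed parameters of the theorem, and $o(1)$ refers to $d\to\infty$. Since $L\le\ell$ for large $d$, the number $\alpha$ is bounded below by a constant.

It suffices to show that $\mathbb E[1_{\mathcal E}\|v\|^2]\ge cK$ for $v=\theta_K-\theta^\circ$. Indeed, on $\mathcal E$ we have $\|v\|^2\le Kn/\alpha$ by (1), so then $\|v\|^2\ge cK/2$ with probability bounded below. Moreover $\|\mathbf Jv\|^2\ge\alpha\|v\|^2$, because $v$ lies in the row space of $\mathbf J$.

On $\mathcal E$, write $\theta^\circ=\sum_jJ_j^\top c_j^\circ$. Off $\mathcal E$, set $c_j^\circ=0$ and $\theta^\circ=0$. The coefficients do not change if all permutations are multiplied on the left by a common permutation. Together with exchangeability of the tasks, this shows that $\mathbb E[c_j^\circ\mid\Pi_j]$ is a deterministic vector $\bar c$, independent of $j$. It obeys $\|\bar c\|^2\le n/\alpha^2$. Let
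$$\sigma^2=\mathbb E\|c_1^\circ-\bar c\|^2 .$$
We show that forgetting is bounded below in terms of $\sigma$, and then that $\sigma$ is not small.

**Claim 1:** $\mathbb E[1_{\mathcal E}\|v\|^2]\ge\alpha(1-s/n)K\sigma^2/2-o(1)$.

On $\mathcal E_j$ we have $J_jP_{j-1}J_j^\top\succeq\alpha I$ and $\Delta_j=P_{j-1}J_j^\top\hat c_j$, where
$$\hat c_j=(J_jP_{j-1}J_j^\top)^{-1}(y-J_j\theta_{j-1}).$$
Set $\hat c_j=0$ off $\mathcal E_j$, so that always $\|\hat c_j\|^2\le CK$. The vector $\hat c_j$ depends only on $\Pi_1,\ldots,\Pi_j$ and $S_1,\ldots,S_{j-1}$.

Later steps change the coefficient of $J_j^\top$ only within the row space of $S_j$. Let $S_j^\perp$ be the projection onto $\ker S_j$. Since $\mathbf J\mathbf J^\top\succeq\alpha I$ on $\mathcal E$, we have there
$$\|v\|^2\ge\alpha\sum_j\|S_j^\perp(\hat c_j-c_j^\circ)\|^2 .$$
The matrix $S_j$ is independent of $(\hat c_j,c_j^\circ,1_{\mathcal E})$, and $\mathbb ES_j^\perp=(1-s/n)I$. We average over $S_j$ and then remove the indicator, at a total cost of $CK^2\,\mathbb P(\mathcal E^c)=o(1)$. Conditional expectations minimize squared error, so
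$$\mathbb E[1_{\mathcal E}\|v\|^2]\ge\alpha(1-s/n)\sum_j\mathbb E\big\|c_j^\circ-\mathbb E[c_j^\circ\mid\Pi_1,\ldots,\Pi_j]\big\|^2-o(1).$$

Given $\Pi_j$, the vector $c_j^\circ$ is a symmetric function of the other $K-1$ permutations. Consider its orthogonal ANOVA decomposition [ES81]. Conditioning on $j-1$ of the permutations retains the fraction $\binom{j-1}r/\binom{K-1}r\le\frac{j-1}{K-1}$ of the variance of each order $r\ge1$. The $j$-th summand is thus at least $(1-\frac{j-1}{K-1})\sigma^2$, and Claim 1 follows.

For the remaining claims, note that $\mathbb P(T_\ell=\ell)\to1$. Hence $\omega_\ell\ge\kappa_\ell-o(1)$ and, as in the proof of Lemma 1 iii), $G_\ell\succeq\kappa_\ell(\beta-o(1))I$. Let $(a,b,q)$ be the centered fit for $G_{\ge\ell}$. Then $|b|\le C_1$, $a^\top G_\ell a\ge c_1$, and $K\mu_\ell\ge c_1\tau$, where $c_1$ and $C_1$ do not depend on $\tau$.

**Claim 2:** $\mathbb E\|\theta^\circ\|^2/K\le q+b^2/(K\omega_0)+C\sigma$.

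We have $\mathbb E\|\theta^\circ\|^2=\mathbb E\sum_jy^\top c_j^\circ=Ky^\top\bar c$. By Jensen's inequality,
$$\mathbb E\|U_0\theta^\circ\|^2\ge\omega_0K^2(\mathbf 1^\top\bar c)^2 .$$
Let $\bar\theta=U_{\ge\ell}\sum_jJ_j^\top\bar c$. Then $\mathbb E\|\bar\theta\|^2=K\bar c^\top G_{\ge\ell}\bar c$. Since $K\mu_r\le C$ for all $r\ge\ell$, the crosstalk computation in B.3 gives $\mathbb E\|\mathbf J\bar\theta\|^2\le CK$. Moreover,
$$\|U_{\ge\ell}\theta^\circ\|^2\ge2\langle\theta^\circ,\bar\theta\rangle-\|\bar\theta\|^2=\|\bar\theta\|^2+2\sum_j(c_j^\circ-\bar c)^\top J_j\bar\theta .$$
Taking expectations, applying Cauchy–Schwarz, and adding the bound for degree zero gives
$$y^\top\bar c\ge\bar c^\top G_{\ge\ell}\bar c+K\omega_0(\mathbf 1^\top\bar c)^2-C\sigma .$$
Subtracting this inequality from the identity $2y^\top\bar c=2(y-b\mathbf 1)^\top\bar c+2b\,\mathbf 1^\top\bar c$ yields
$$y^\top\bar c\le\big[2(y-b\mathbf 1)^\top\bar c-\bar c^\top G_{\ge\ell}\bar c\big]+\big[2b\,\mathbf 1^\top\bar c-K\omega_0(\mathbf 1^\top\bar c)^2\big]+C\sigma .$$
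The two brackets are at most $q$ and $b^2/(K\omega_0)$, which proves Claim 2.

**Claim 3:** $\mathbb E\|\theta^\circ\|^2/K\ge q+c_2\,\tau/(1+\tau)-o(1)$, where $c_2>0$ does not depend on $\tau$.

By (1), $\|\theta^\circ\|^2\ge\sum_k\|\Delta_k\|^2$ on $\mathcal E$. We apply (7) and (8), and treat $\mathcal E^c$ as in B.3. The terms $1_{\mathcal E_{k-1}}\langle u_k,\theta_{k-1}\rangle$ have mean zero. By Lemma 2, each degree $1\le r<\ell$ contributes at most $C\sqrt{Km_r}=o(K)$ in total. Using $\pi_{k,r}\le1$ for $r>\ell$, we obtain
$$\mathbb E\|\theta^\circ\|^2\ge Kq+a^\top G_\ell a\sum_{k=1}^K(1-\pi_{k-1,\ell})-o(K).$$
Claim 3 follows by applying Lemma 2 to the terms with $k>K/2$.

Finally, $b^2/(K\omega_0)\le2\pi C_1^2d/K$. This is $o(1)$ for $\ell\ge2$, and at most $2\pi C_1^2/\tau$ for $\ell=1$. If $\tau_0$ is large, Claims 2 and 3 therefore bound $\sigma$ below by a positive constant. Claim 1 concludes the proof. ∎

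## D Proof of Theorem 3: Negative results for EWC and L2

Constants may now depend on $n,\beta,\delta$. Let $(a,b,q)$ be the centered fit for $G$, and note that $G\succeq G_1=XX^\top/4\succeq\beta I/4$. The proof rests on the following lemma, which we prove at the end.

**Lemma 3.** *There is an $\eta=\eta(n,\beta)>0$ such that, for large $d$ and $K\ge d$, no random parameter $\theta$ and event $\mathcal F$ satisfy all three of*
$$\mathbb P(\mathcal F)\ge1-\eta,\qquad\mathbb E\big[1_{\mathcal F}\|\theta-\theta^b\|^2\big]\le(q+\eta)K,\qquad\|\mathbf J\theta-\mathbf y\|_1\le\eta K\text{ on }\mathcal F .$$

We show that $\theta_K$ satisfies the second condition for an event of probability at least $1-\eta/2$. This condition is preserved when the event is made smaller. Lemma 3 then implies that $\|\mathbf J\theta_K-\mathbf y\|_1>\eta K$ with probability at least $\eta/2$, which is the theorem.

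### D.1 Growth of the norm in one step

For L2, or if $\lambda_k=0$, let $h_k=0$. Otherwise define
$$1+h_k(w)=\frac{\delta+n(k-1)/2}{\delta+A_{k-1}(w)},$$
and regard $h_k$ as a multiplication operator. By the optimality conditions, there are $c_k\in\mathbb R^n$ and $\lambda_k'\ge0$ with
$$\Delta_k=(1+h_k)J_k^\top c_k,\qquad y-J_k\theta_k=\lambda_k'c_k .$$
Let $e_k=\theta_k-\theta^b$ and $\xi_k=J_kh_ke_{k-1}$. We have $J_ke_{k-1}=y-b\mathbf 1-\lambda_k'c_k-J_k(1+h_k)J_k^\top c_k$. Substituting this when expanding $\|e_{k-1}+\Delta_k\|^2$ gives
$$\|e_k\|^2-\|e_{k-1}\|^2=2c_k^\top(y-b\mathbf 1+\xi_k)-c_k^\top J_k(1-h_k^2)J_k^\top c_k-2\lambda_k'\|c_k\|^2. \tag{9}$$

For L2, the right side is at most $(y-b\mathbf 1)^\top G^{-1}(y-b\mathbf 1)=q$. Hence $\|e_K\|^2\le2\pi db^2+Kq\le(q+\eta)K$ for $K\ge Cd$. This holds for every outcome and every choice of the $\lambda_k$, which proves the theorem for L2.

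### D.2 The bound for EWC

We have $1/2\le1+h_k\le Ck$ and $(J_k(1+h_k)J_k^\top+\lambda_k'I)c_k=y-J_k\theta_{k-1}$. Since $J_k(1+h_k)J_k^\top\succeq G/2$, it follows that
$$\|\Delta_k\|\le\sup_w|\Delta_k(w)|\le Ck\,(1+\|J_k\theta_{k-1}\|). \tag{10}$$

**The first tasks.** Let $k_0=\lceil d^{1/5}\rceil$ and $\nu_k^2=\mathbb E\|\theta_k\|^2$. Since $\Pi_k$ is independent of $\theta_{k-1}$ and $\|\Sigma\|\le1/d$, inequality (10) gives
$$\nu_k\le(1+Ck/\sqrt d)\,\nu_{k-1}+Ck .$$
Thus $\nu_k\le Cd^{2/5}$ for $k\le k_0$. For those $k$, we conclude that $\mathbb E\|e_k\|^2\le C_0d$ for a constant $C_0$.

**The later tasks.** For $k>k_0$, let $t_k^2=50\log k/(k-1)$ and
$$B_k=\Big\{w:\ \big|A_{k-1}(w)-\tfrac{n(k-1)}2\big|>t_k\tfrac{n(k-1)}2\Big\}.$$
Outside $B_k$ we have $|h_k|\le2t_k$. Since $\Omega=-\Omega$, for almost every $w$ the variable $A_{k-1}(w)/n$ is a sum of $k-1$ independent $[0,1]$-valued variables with mean $1/2$. Hoeffding's inequality gives $\mathbb E\gamma(B_k)\le2k^{-25}$.

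Let $\mathcal F_k$ be the event that $\gamma(B_j)\le j^{-20}$ for all $k_0<j\le k$. It is determined by $\Pi_1,\ldots,\Pi_{k-1}$, and $\mathbb P(\mathcal F_K^c)\le\sum_{j>k_0}2j^{-5}=o(1)$. We show by induction that
$$\mathbb E\big[1_{\mathcal F_k}\|e_k\|^2\big]\le C_0d+(q+\eta/2)k. \tag{11}$$

This holds for $k\le k_0$. Let $k>k_0$, so that $d\le k^5$, and assume (11) for all smaller indices. By (10) and $\sup_w|\theta^b(w)|\le Cd$,
$$\sup_w|e_{k-1}(w)|\le Cd+Ck\sum_{j<k}(1+\|e_{j-1}\|).$$
The induction hypothesis then gives $\mathbb E[1_{\mathcal F_k}\sup_w|e_{k-1}(w)|^2]\le Ck^{10}$.

The permutation $\Pi_k$ is independent of $h_k$, $e_{k-1}$, and $\mathcal F_k$. Splitting the neurons into $B_k$ and its complement, we obtain
$$\mathbb E\big[1_{\mathcal F_k}\|\xi_k\|^2\big]\le\frac nd\,\mathbb E\big[1_{\mathcal F_k}\|h_ke_{k-1}\|^2\big]\le\frac Cd\big(t_k^2(d+k)+k^{-8}\big)\le C\Big(\frac{\log k}k+\frac{\log k}d\Big).$$
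For $k_0<k\le e^{cd}$, this is as small as we wish if $d$ is large and $c$ is small.

On $\mathcal F_k$ we also have $\int h_k^2\,d\gamma\le4t_k^2+Ck^{-18}=o(1)$, uniformly in $k>k_0$. Hence $J_k(1-h_k^2)J_k^\top\succeq(1-o(1))G$, and the right side of (9) is at most
$$(1+o(1))\,\|G^{-1/2}(y-b\mathbf 1+\xi_k)\|^2 .$$
Its expectation on $\mathcal F_k$ is at most $q+\eta/2$, which proves (11). For $K\ge2C_0d/\eta$, inequality (11) is the required norm bound. ∎

### D.3 Proof of Lemma 3

Suppose that all three conditions hold. Let
$$\bar\theta=\sum_ku_k,\qquad r=\mathbf J\theta-\mathbf y,\qquad v=\theta-\theta^b-\bar\theta .$$
We have $\mathbb E\|\bar\theta\|^2=Kq$ and $\langle\theta-\theta^b,\bar\theta\rangle=Kq+\mathbf a^\top r$. Therefore
$$\mathbb E\big[1_{\mathcal F}\|v\|^2\big]\le(q+\eta)K-2(1-\eta)Kq+2\|a\|\eta K+Kq\le C\eta K .$$

Let $\rho_j=\sum_{k\ne j}J_ju_k$ be the crosstalk, so that $\rho=r-\mathbf Jv$. With $Z_x$ as in B.4,
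$$\|\mathbf Jv\|_1\le K\sum_{i=1}^n\big(d^{-1/2}+Z_{x_i}\big)\|v\| .$$
By (5), the Cauchy–Schwarz inequality, and $K\ge d$, it follows that
$$\mathbb E\big[1_{\mathcal F}\|\rho\|_1\big]\le C\sqrt\eta\,K\sqrt{K/d}. \tag{12}$$

On the other hand, given $\Pi_j$, each entry of $\rho_j$ is a sum of $K-1$ iid centered variables bounded by $C$. By (2), their variance is $\sum_\ell\mu_\ell\,a^\top G_\ell a$. This is at most $q/d$, and the term $\ell=1$ alone is at least $c/d$.

Each entry thus has second moment of order $K/d$ and fourth moment at most $C(K/d)^2$. By Hölder's inequality its mean absolute value is at least $c\sqrt{K/d}$. By Cauchy–Schwarz, the event $\mathcal F^c$ accounts for at most $C\sqrt\eta\sqrt{K/d}$ of this. Hence
$$\mathbb E\big[1_{\mathcal F}\|\rho\|_1\big]\ge(c-C\sqrt\eta)\,K\sqrt{K/d},$$
which contradicts (12) if $\eta$ is small. ∎
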